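# Robust Diffusion Losses Purify Corrupted Data: A Sharp Threshold in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained with an $\ell_p^p$ loss, $p<2$, have been reported to generate cleaner images than their mostly corrupted, unlabeled training data. Their denoisers are not posterior means, so standard sampling theory does not identify their output. We prove that, in high dimension, stochastic samplers driven by the population-optimal denoiser remove the corruption entirely. Let the clean distribution be any law of low intrinsic complexity and nonvanishing contrast on $n$ pixels, and apply salt-and-pepper noise of rate $q$ to all but an $e^{-o(n)}$ fraction of the images. The output approaches the clean support whenever

$$p<p_c(q):=1+\frac{\log((2-q)/q)}{\log((4-q)/q)} .$$

This holds for Gaussian and for heavy-tailed diffusion noise. The exponent is sharp: on every binary distribution of low complexity, finely discretized DDPM jumps at $p_c(q)$ from removing all corruption to keeping the full corrupted fraction. We also give conditions under which the clean distribution itself is recovered, including its rare modes.

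## 1 Introduction

An ideal diffusion model trained with squared error reproduces its training distribution, corruption included. Methods for learning a clean generator therefore usually need a model of the corruption (Daras et al., 2023; Hosseintabar et al., 2025) or a subset labeled as clean (Daras et al., 2025; Rodriguez-Munoz et al., 2026). Changing the training loss needs neither, and helps in experiments (Khrapov et al., 2024; Moradi & Paynabar, 2025; Li & Dong, 2026).

Our starting point is the $\ell_p$-power diffusion model of Anonymous (2026). With 75% of the training images corrupted, their model at $p=1.2$ generates much better images than DDPM, while at $p=1.8$ the same objective does not. Their analysis of robustness concerns a single prediction and leaves the generated distribution undetermined. Robustness of a single prediction does not explain clean generation. For $p>1$ the $p$-center of a corrupted pixel is biased, and at low noise the optimal denoiser preserves corruption, because corrupted images are legitimate training targets.

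We show that the explanation is feedback across sampling steps. At high noise, the posterior identifies a component of the data by its *mean*, while the denoiser moves the sampler toward that component's *$p$-center*. When the two differ enough, a corrupted component drives the sampler away from itself. Clean components retain it. Appendix A reviews related work.

**Contributions.**

- **Purification at any contamination level.** For monotone pixelwise corruption, we give a geometric condition under which the generated sample is asymptotically clean. The clean law has no parametric form, and the corrupted fraction may tend to one.
- **A sharp critical exponent.** For salt-and-pepper noise, the condition holds for all $p<p_c(q)$. Above $p_c(q)$, DDPM fails on every binary distribution of low complexity.
- **Recovery with rare modes intact.** When squared loss is used at the highest noise levels, we give conditions under which the generated law converges to the clean law and every clean mode keeps its mass.

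## 2 Theoretical Background

Write $I=[-1,1]$ and $\operatorname{av}_i=n^{-1}\sum_{i=1}^n$. Inner products and norms are per pixel: $\langle x,y\rangle=\operatorname{av}_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Scalar functions act coordinatewise. Fix $p\in[1,2]$. A *$p$-center* of a law $P$ on $I$ is a minimizer of $c\mapsto\int|u-c|^pP(du)$.

### 2.1 Corrupted Data of Low Complexity

**Definition 2.1 (Monotone channel).** A channel is a weakly continuous family $(K_s)_{s\in I}$ of laws on $I$, none of them a point mass. It is *monotone* if each $K_s$ has a unique $p$-center $c(s)$, and both $c(s)$ and the mean $m(s)$ of $K_s$ are strictly increasing in $s$.

Salt-and-pepper noise of rate $q\in(0,1)$ is the channel $K_s=(1-q)\delta_s+\frac q2(\delta_{-1}+\delta_1)$.

Let $\mu_n$ be a law on $I^n$ with support $\mathcal S_n$. Draw $S\sim\mu_n$ and $J\sim\mathrm{Bernoulli}(\rho_n)$ independently. The training image $X$ equals $S$ if $J=0$, and has conditionally independent pixels $X_i\sim K_{S_i}$ if $J=1$. Training sees only the law of $X$.

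**Assumption 2.2 (Low complexity).** We have $\rho_n(1-\rho_n)\ge e^{-o(n)}$, and for every fixed $\delta>0$,

$$\inf_{s\in\mathcal S_n}\mu_n\{s':\|s'-s\|\le\delta\}\ge e^{-o(n)}.$$

One example is the uniform law on any $e^{o(n)}$ images. Another is the image of the uniform law on $([0,1]^k,\|\cdot\|_\infty)$ under any $L$-Lipschitz generator with $k\log(2+L)=o(n)$.

### 2.2 $\ell_p$ Denoisers and Samplers

The diffusion noise is $RG$, where $G$ has i.i.d. coordinates with density $g(y)\propto e^{-|y|^r/r}$ and $r\in[1,2]$. Gaussian noise has $r=2$ and $R=1$. The $\ell_r$-power noise of Anonymous (2026, Proposition 2.4) has $R=(\nu/U)^{1/r}$, with an independent $U\sim\mathrm{Gamma}(\nu/r,\text{rate }1/r)$. It includes Student-$t$ noise. We do not require $r=p$.

At noise level $\sigma$, a population minimizer $D_\sigma$ of the $\ell_p^p$ denoising loss returns, in coordinate $i$, a $p$-center of the law of $X_i$ given $X+\sigma RG=x$. Any measurable choice is allowed.

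Fix levels $0<\sigma_1<\sigma_2<\cdots$, independent of $n$, with $\alpha_0:=1-\sup_t\sigma_{t-1}/\sigma_t>0$. Draw $R$ once and independent copies $G_t$ of $G$. Start from $x_T=h_T+\sigma_TRG_T$, where $h_T\in I^n$ is independent of the noise. With $D_t=D_{\sigma_t}(x_t)$, iterate

$$x_{t-1}=D_t+\zeta_t\frac{\sigma_{t-1}}{\sigma_t}(x_t-D_t)+\sigma_{t-1}\sqrt{1-\zeta_t^2}\,RG_{t-1},\tag{1}$$

and output $\widehat X=D_1$. We consider three samplers.

- **(A) DDPM** (Ho et al., 2020): Gaussian noise and $\zeta_t=\sigma_{t-1}/\sigma_t$.
- **(B) Heavy-tailed sampling:** $\ell_r$-power noise and $\zeta_t=0$. After rescaling, this is the stochastic sampler of Anonymous (2026), with decoder scales equal to the forward scales and no noise added to the last prediction.
- **(C) Stochastic DDIM** (Song et al., 2021a): Gaussian noise and any fixed $\zeta_t\in[0,1)$. It may be arbitrarily close to deterministic.

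The usual initialization is $h_T=0$. We call $h_T=X$ the *exact start*. It is what an exact squared-loss reverse diffusion delivers at level $\sigma_T$ (Song et al., 2021b), so it also needs no labels.

## 3 Purification by $\ell_p$ Diffusion Models

Assumption 2.2 is in force throughout. Proofs are in Appendix C.

### 3.1 A Criterion for Purification

**Theorem 3.1 (Purification).** *Let the channel be monotone. Suppose there is $\gamma>0$ such that, for all $n$ and $s\in\mathcal S_n$,*

$$\|c(s)-s\|^2+\gamma\le\|c(s)-m(s)\|^2.\tag{2}$$

*For sampler (C), suppose also that $\|s-m(s')\|^2\ge\gamma$ for all $s,s'\in\mathcal S_n$. If $T=T_n\to\infty$ at any rate, then for every initialization,*

$$\operatorname{dist}(\widehat X,\mathcal S_n)\longrightarrow0\quad\text{in probability.}$$

*For (A) and (C), it suffices that $T\ge T_0$, where $T_0$ depends only on $p$, $\gamma$, the channel and the schedule. If distances between distinct points of $\mathcal S_n$ are bounded away from zero, then also $\min_{s\in\mathcal S_n}\max_i|\widehat X_i-s_i|\to0$ in probability.*

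Condition (2) asks only that the $p$-center be closer to the clean image than to the corrupted mean. The center may remain substantially biased, and the sampler removes that bias. Since $\rho_n$ may tend to one, the breakdown point against this type of corruption is one.

The proof has three parts.

1. Fresh noise makes the posterior concentrate near a single component at each step, although the sampler's state does not follow the forward process.
2. A Lyapunov function bounds the number of consecutive high-noise steps spent among corrupted components, independently of $n$ and $\mathcal S_n$.
3. Once a clean component is selected, it stays selected down to the last noise level.

**Remark 3.2 (Other predictors).** The proof uses the denoiser only through Proposition B.3(iii). It therefore covers any $I^n$-valued predictor whose distance from $D_{\sigma_t}$ tends to zero in probability along its own trajectory. It also covers any coordinatewise convex loss uniquely minimized at zero, such as the Huber loss, with $c$ defined by that loss.

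### 3.2 The Critical Exponent

**Corollary 3.3 (Salt-and-pepper noise).** *Let $1\le p<p_c(q)$ and $\inf_n\inf_{s\in\mathcal S_n}\|s\|>0$. Then the salt-and-pepper channel is monotone and (2) holds. Hence samplers (A) and (B) purify every such distribution.*

For example, $p_c(0.1)\approx1.80$, $p_c(0.5)=1+\log3/\log7\approx1.565$, and $p_c(0.9)\approx1.16$. The next result shows that this range cannot be extended beyond $p_c(q)$.

**Theorem 3.4 (All-or-nothing transition).** *Consider salt-and-pepper noise, any $\mathcal S_n\subset\{-1,1\}^n$, and $\rho_n=\rho\in(0,1)$. Run DDPM from the exact start, with $\sigma_t=\sigma_1(1+\delta)^{t-1}$ and $\sigma_1\le1$. For $p\ne p_c(q)$ there is $\kappa=\kappa(p,q)>0$ such that, for all sufficiently small $\delta$, all sufficiently large $T$, and every $\eta\in(0,\kappa)$,*

$$\lim_{n\to\infty}\mathbb P\big(\operatorname{dist}(\widehat X,\mathcal S_n)>\eta\big)=\begin{cases}0,&1\le p<p_c(q),\\ \rho,&p_c(q)<p\le2.\end{cases}$$

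The constant $\kappa$ does not depend on $\sigma_1$, so the failure is not caused by early stopping. Reversing (2) shows only that corruption survives at high noise. Its survival at every later level follows from an inequality for a scalar diffusion (Lemma C.3), whose hypothesis is exactly $p>p_c(q)$.

### 3.3 Recovering the Clean Distribution and Its Rare Modes

Theorem 3.1 locates the output but does not control the weights of the clean modes. The exact start provides this control. It amounts to using squared loss above $\sigma_T$ and $\ell_p^p$ loss from $\sigma_T$ down.

**Theorem 3.5 (Recovery).** *In the setting of Corollary 3.3, use Gaussian noise and the exact start. Suppose that either*

- *(a) the empirical distributions of $(|s_i|)_{i\le n}$, for $s\in\mathcal S_n$, form a set of $W_1$-diameter $o(1)$, and $\widehat X$ is the output of (A) or (C); or*
- *(b) $p=1$, and we return $\widehat X=D_T$.*

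*Then*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup_{s\in\mathcal S_n}\mathbb E\big[\|\widehat X-s\|^2\mid S=s\big]=0.$$

Case (a) includes all binary data and histogram-equalized images. Case (b) needs no further condition on $\mu_n$.

In the same order of limits, the law of $\widehat X$ approaches $\mu_n$ in the $W_2$ distance induced by $\|\cdot\|$. Because the bound is uniform in $s$, any sets $\mathcal M_n\subset\mathcal S_n$ satisfy, for each $\eta>0$,

$$\mathbb P\big(\operatorname{dist}(\widehat X,\mathcal M_n)\le\eta\big)\ge(1-o(1))\,\mu_n(\mathcal M_n).$$

Thus corruption carrying almost all of the training mass is removed, while arbitrarily rare clean modes keep theirs.

## 4 Comparison with Reported Experiments

We ran no new experiments. Anonymous (2026, Table 5) use $q=0.5$ and $\rho=0.75$, so their two exponents lie on opposite sides of $p_c\approx1.565$.

**Table 1:** Reported FID (lower is better). The $\ell_p$ models use the denoising objective.

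| Dataset | $p=1.2<p_c$ | $p=1.8>p_c$ | DDPM ($p=2$) |
|---|---|---|---|
| Omniglot | 43.7 | 198.6 | 191.1 |
| CIFAR-10 | 126.0 | 308.6 | 217.2 |
| SVHN | 163.2 | 355.9 | 303.9 |
| CelebA | 37.2 | 349.4 | 267.2 |

On each dataset, only the subcritical exponent improves on squared loss. This agrees with the theory but does not test it, since those runs use trained networks and a deterministic sampler for the $\ell_p$ models.

## 5 Conclusion

In high dimension, a robust loss determines which components of the data are stable under sampling. Below an explicit exponent, corrupted components are unstable and clean ones absorb the sampler, whatever their relative weight within subexponential factors. Above it, corruption can survive in full. Appendix D describes the scope of these results.

## A Related Work

**Robust diffusion objectives.** Khrapov et al. (2024), Moradi & Paynabar (2025), Li & Dong (2026) and Anonymous (2026) propose robust objectives and evaluate them on contaminated data. Their analyses concern the objective or the predictor. Li & Dong list the breakdown point of their procedure as open. We know of no earlier theorem showing that a robust loss removes a corrupted component from the generated law, or locating a critical exponent.

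**Generation from corrupted data.** Ambient and EM methods use a known corruption process (Daras et al., 2023; Hosseintabar et al., 2025) or labeled clean examples (Daras et al., 2025; Rodriguez-Munoz et al., 2026). Elbrächter et al. (2025) modify inference to suppress small off-manifold variation. Removing sparse corruption through a conditional median goes back at least to Lehtinen et al. (2018), and Theorem 3.5(b) is a version of that idea. For binary pixels, the $p$-center is a low-temperature posterior mean. Zhang et al. (2024) relate low temperature to denoising by majority vote.

**Proof techniques.** Concentration on the best-fitting parameters under misspecification is due to Berk (1966). A learner whose actions generate its own evidence is the subject of Berk–Nash equilibrium (Esponda & Pouzo, 2016). Biroli et al. (2024) study component selection by exact diffusion. Lemma B.2 is in the spirit of pinning and overlap concentration (Montanari, 2008; Barbier, 2021), here for misspecified observations. The Lyapunov function in Lemma C.1 is of the type used by Hopfield (1984). The coordinates $x/\sigma^2$ are those of stochastic localization (Montanari, 2023).

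## B Details on the Posterior

All $o_P(1)$ terms refer to $n\to\infty$ with the step $t$ fixed. We repeatedly use the following compactness principle.

> **(CP)** Let $f_1,f_2\ge0$ be continuous on a compact space, with $f_2=0$ wherever $f_1=0$. For each $\delta>0$ there is $C$ with $f_2\le\delta+Cf_1$. Hence small averages of $f_1$ force small averages of $f_2$, uniformly in $n$.

### B.1 Uniform Convergence and Concentration on One Component

Let $(A,d)$ be a compact metric space, and put $d(\theta,\theta')=\operatorname{av}_id(\theta_i,\theta_i')$ on $A^n$. Call sets $\Theta_n\subset A^n$ *small* if they have $\delta$-nets of size $e^{o(n)}$ for each $\delta>0$. Products of small sets are small. Assumption 2.2 and a packing argument show that $\mathcal S_n$ is small.

**Lemma B.1 (Uniform law of large numbers).** *Let $\Theta_n$ be small, and let $f:A\times\mathbb R\to\mathbb R$ be continuous with $|f(a,x)|\le C(1+x^2)$. Let $x_1,\dots,x_n$ be independent with $\operatorname{av}_i\mathbb Ex_i^4$ bounded. Put $F(\theta)=\operatorname{av}_if(\theta_i,x_i)$ and $\bar F=\mathbb EF$. Then $\mathbb E\sup_{\Theta_n}|F-\bar F|\to0$, and $\bar F$ has a modulus of continuity independent of $n$.*

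*Proof.* Deleting the terms with $|x_i|>M$ changes $F$ by $O(M^{-2})$ in expected supremum norm. By (CP), the truncated average has a modulus of continuity independent of $x$ and $n$. Apply Hoeffding's inequality on a net, and let $M\to\infty$. ∎

The next lemma does not require $\bar F$ to have a unique maximizer.

**Lemma B.2 (Fresh noise breaks ties).** *In Lemma B.1, let $x_i=b_i+\kappa G_i$, with $b$ deterministic and $\kappa>0$ fixed. Suppose $f(a,\cdot)-f(a',\cdot)$ is nonconstant whenever $a\ne a'$. For any law $\Pi$ on $\Theta_n$, the measure $\pi\propto e^{nF}\Pi$ satisfies*

$$\mathbb E\iint d(\theta,\theta')\,\pi(d\theta)\pi(d\theta')\to0.$$

*Proof.* **Step 1. Resampling.** Let $x_i'$ be an independent copy of $x_i$. Set $\phi_i(\theta)=f(\theta_i,x_i')-f(\theta_i,x_i)$ and $\pi_{i,w}\propto e^{w\phi_i}\pi$. Exchanging $x_i$ and $x_i'$ gives $\mathbb E\pi_{i,1}(\phi_i)=-\mathbb E\pi(\phi_i)$. Hence, by Lemma B.1,

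$$\operatorname{av}_i\mathbb E\int_0^1\operatorname{Var}_{\pi_{i,w}}(\phi_i)\,dw=\operatorname{av}_i\mathbb E[\pi_{i,1}(\phi_i)-\pi(\phi_i)]=2\,\mathbb E\pi(F-\bar F)\to0.\tag{3}$$

**Step 2. Removing one coordinate.** The measure $\pi^{-i}\propto e^{-f(\theta_i,x_i)}\pi$ is independent of $(x_i,x_i')$. Fix $M$. When $|x_i|,|x_i'|\le M$, the densities of $\pi$ and $\pi_{i,w}$ relative to $\pi^{-i}$ lie between positive constants. When $|b_i|\le M$, the density of $x_i$ is bounded below on $[-M,M]$. Thus (3) implies

$$\operatorname{av}_i\mathbf 1_{\{|b_i|\le M\}}\,\mathbb E\iint\Psi_M(\theta_i,\theta_i')\,d\pi^{-i}d\pi^{-i}\to0,$$

where

$$\Psi_M(a,a')=\iint_{[-M,M]^2}\big(f(a,y)-f(a',y)-f(a,y')+f(a',y')\big)^2dy\,dy'.$$

These functions are continuous, nondecreasing in $M$, and eventually positive at each pair $a\ne a'$. By compactness, for each $\delta>0$ and all large $M$, $\Psi_M$ has a positive minimum on $\{d(a,a')\ge\delta\}$.

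We can replace $\pi^{-i}$ by $\pi$ on $\{|x_i|\le M\}$ at the cost of a constant. The expected fraction of indices with $|b_i|>M$ or $|x_i|>M$ is $O(M^{-4})$. Let $n\to\infty$, then $M\to\infty$, then $\delta\to0$. ∎

### B.2 One Step of the Sampler

Condition on $h_T$ and on the sampler's scale $R$. Recursion (1) gives $x_t=h_t+\sigma_tRZ_t$, where $Z_T=G_T$ and

$$h_{t-1}=h_t+\alpha_t(D_t-h_t),\qquad Z_{t-1}=\zeta_tZ_t+\sqrt{1-\zeta_t^2}\,G_{t-1},\tag{4}$$

with $\alpha_t=1-\zeta_t\sigma_{t-1}/\sigma_t\in[\alpha_0,1]$. Here $h_t\in I^n$, and $Z_t$ has i.i.d. coordinates with density $g$. The two need not be independent. Given the past, $x_t=b+\kappa G_t$ with $\kappa>0$ and $\operatorname{av}_ib_i^4$ tight. Lemmas B.1 and B.2 hold for every deterministic sequence $b$ with this average bounded, so they apply conditionally.

The denoiser's posterior is a mixture over $\theta=(s,j,\lambda)$, the possible values of $(S,J,R)$. We identify $\theta$ with the sequence $\theta_i=(s_i,j,\lambda)$. For Gaussian noise, $\lambda=1$ and we omit it.

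For a one-pixel parameter $a=(u,j,\lambda)$, put $P_a=\delta_u$ if $j=0$ and $P_a=K_u$ if $j=1$. Let $m_a$ and $v_a$ be its mean and variance. Let $\ell_t(a,\cdot)$ be the log-density of $P_a$ convolved with one noise coordinate of scale $\sigma_t\lambda$, and let $P_a^x$ be the corresponding one-pixel posterior. With $\Pi$ the prior, the posterior of $\theta$ is

$$\pi_t\propto e^{nL_t}\Pi,\qquad L_t(\theta)=\operatorname{av}_i\ell_t(\theta_i,x_{t,i}).$$

**Restricting the scale.** For sampler (B), the posterior of $U$ given $X$ and $x_t$ is Gamma with shape $(\nu+n)/r$ and rate $r^{-1}\big(1+\sum_i|x_{t,i}-X_i|^r/(\nu\sigma_t^r)\big)$. Consequently,

$$\lambda^r=(1+o_P(1))\,\frac{\nu+\sum_i|x_{t,i}-X_i|^r/\sigma_t^r}{\nu+n}.$$

Each $(x_{t,i}-X_i)/\sigma_t$ is within $2/\sigma_t$ of $RZ_{t,i}$, which has full support, and $\mathbb E|Z_{t,i}|^r=1$. So posterior mass $1-o_P(1)$ lies on a fixed compact interval $\Lambda_t\subset(0,\infty)$ around $R$. When $\sigma_t\ge6/R$, we may take $\Lambda_t=[R-3/\sigma_t,R+3/\sigma_t]$. We restrict $\pi_t$ to $\lambda\in\Lambda_t$, which changes it by $o_P(1)$ in total variation. The parameter set is now small, and its $\delta$-balls have prior mass $e^{-o(n)}$.

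**Identifiability.** The tail of $\ell_t(a,\cdot)$ determines $\lambda$. The moments of the convolution then determine $P_a$, which determines $(u,j)$. Distinct parameters thus give distinct probability densities, as Lemma B.2 requires.

Let $\bar L_t$ be the conditional expectation of $L_t$ given the past. Let $\theta^t=(s^t,j^t,\lambda^t)$ be an auxiliary draw from $\pi_t$, and write $m_\theta=(m_{\theta_i})_i$.

**Proposition B.3 (Selection).** *There are constants $\omega_t$, tending to zero as $t\to\infty$ and depending only on $p,r,R$, the channel and the schedule, such that:*

- *(i) $\sup|L_t-\bar L_t|=o_P(1)$ and $L_t(\theta^t)\ge\sup L_t-o_P(1)$.*
- *(ii) $\int d(\theta,\theta^t)\,\pi_t(d\theta)=o_P(1)$.*
- *(iii) On $\{j^t=0\}$, $\|D_t-s^t\|=o_P(1)$. On $\{j^t=1\}$, $\|D_t-c(s^t)\|\le\omega_t+o_P(1)$.*
- *(iv) $\|h_t-m_{\theta^t}\|^2\le\min_\theta\|h_t-m_\theta\|^2+\omega_t+o_P(1)$.*

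*Proof.* **Parts (i) and (ii).** Lemma B.1 gives the uniform convergence. By its continuity statement, $\{\bar L_t\ge\sup\bar L_t-\delta\}$ has prior mass $e^{-o(n)}$. When $\sup|L_t-\bar L_t|\le\delta$, the set $\{\bar L_t\le\sup\bar L_t-4\delta\}$ therefore has posterior mass at most $e^{-\delta n+o(n)}$. This proves (i). Part (ii) is Lemma B.2.

In the rest of the proof, we omit $t$ from $x,h,Z,\sigma$.

**Part (iii).** The posterior marginal of $X_i$ is $M_i=\int P_{\theta_i}^{x_i}\pi_t(d\theta)$, up to the $o_P(1)$ restriction error. We have

$$W_1(M_i,P_{\theta^t_i})\le\int\big[W_1(P_{\theta_i}^{x_i},P_{\theta_i})+W_1(P_{\theta_i},P_{\theta^t_i})\big]\pi_t(d\theta).$$

The second term averages to $o_P(1)$ by (ii) and (CP). The first vanishes when $j=0$, so it too averages to $o_P(1)$ on $\{j^t=0\}$. In general, it is at most twice the oscillation of the one-pixel log-likelihood over $I$, hence at most $4(|x_i|+1)^{r-1}/(\sigma\lambda)^r$. For large $t$, this averages to at most $C/\sigma+o_P(1)$.

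The triples $(M,c,a)$ in which $c$ is a $p$-center of $M$ form a compact set. Each $P_a$ has a unique center $c_a$, which is therefore continuous in $a$. Apply (CP) to $W_1(M,P_a)$ and $(c-c_a)^2$.

**Part (iv), Gaussian noise.** For a bounded variable $W$,

$$\log\mathbb Ee^W=\mathbb EW+\tfrac12\operatorname{Var}W+O(\sup|W|^3).\tag{5}$$

Put $\tau=1/\sigma$. Up to a term independent of $a$, $\ell_t(a,x_i)$ equals $\log\int\exp\{\tau Z_iu+\tau^2(h_iu-u^2/2)\}P_a(du)$. By (5), this is

$$\tau Z_im_a+\tfrac{\tau^2}2(Z_i^2-1)v_a+\tfrac{\tau^2}2\big(h_i^2-(h_i-m_a)^2\big)+O\big(\tau^3(1+|Z_i|)^3\big).$$

By Lemma B.1, the first two terms average to $o_P(1)$, uniformly in $\theta$. Thus $L_t(\theta)=\text{const}-\frac{\tau^2}2\|h-m_\theta\|^2+O(\tau^3)+o_P(1)$, and (i) gives (iv).

**Part (iv), sampler (B).** Put $\tau=1/(\sigma R)$, and let $G$ now be a scalar with density $g$. Then $\bar L_t(\theta)=\text{const}-\operatorname{av}_ik_t(h_i,\theta_i)$, where

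$$k_t(b,a)=\mathrm{KL}(g\,\|\,Q),\qquad Q=\operatorname{Law}\big((\lambda/R)G+\tau(u-b)\big),\quad u\sim P_a.\tag{6}$$

Let $\varphi(y)=|y|^r/r$, $\mathcal I=\mathbb E\varphi'(G)^2$ and $w=m_a-b$. By (i), it suffices to prove that, uniformly as $\tau\to0$,

$$k_t(b,a)\ge\tfrac12\mathcal I\tau^2w^2-o(\tau^2),$$

with equality up to $o(\tau^2)$ when $\lambda=R$.

For the lower bound, take an odd, smooth, compactly supported $\psi$. Since $|\lambda/R-1|\le3\tau$, we have $\mathbb E_Q\psi=\tau w\,\mathbb E\psi'(G)+O(\tau^2)$. The variational formula for KL gives

$$k_t(b,a)\ge-\log\mathbb E_Qe^{-\tau w\psi}=\tau^2w^2\big(\mathbb E\psi'(G)-\tfrac12\mathbb E\psi(G)^2\big)+O(\tau^3).$$

After integration by parts, the bracket equals $\frac12\mathcal I-\frac12\mathbb E(\psi(G)-\varphi'(G))^2$. It can be made arbitrarily close to $\mathcal I/2$.

For $\lambda=R$, we have $k_t=-\mathbb E_G\log\mathbb E_ue^W$, where $W=\varphi(G)-\varphi(G-\tau(u-b))$ satisfies $|W|\le C\tau(1+|G|)$. The function $z\mapsto\mathbb E\varphi(G-z)$ has derivative $-\int\varphi'(y)g(y+z)\,dy=\mathcal Iz+o(z)$. Therefore $-\mathbb EW=\frac12\mathcal I\tau^2(w^2+v_a)+o(\tau^2)$. Dominated convergence gives $\mathbb E_G\operatorname{Var}_uW=\mathcal I\tau^2v_a+o(\tau^2)$. Substituting in (5) finishes the proof. ∎

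For Gaussian noise and the exact start, we also have

$$d\big(\theta^T,(S,J)\big)=o_P(1).\tag{7}$$

Indeed, given $(S,J)$, the coordinates of $x_T$ are independent with densities $e^{\ell_T((S_i,J),\cdot)}$. By Lemma B.1, $L_T(S,J)-L_T(\theta)$ is uniformly within $o_P(1)$ of an average of one-pixel KL divergences. Part (i), identifiability and (CP) give (7).

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

We first show that the sampler cannot stay among corrupted components. The lemma is deterministic.

**Lemma C.1 (Escape).** *Under (2), there are $N\in\mathbb N$ and $\xi>0$, depending only on $m,c,\gamma,\alpha_0$, with the following property. No sequences $h^k\in I^n$, $s^k\in\mathcal S_n$ and $\alpha^k\in[\alpha_0,1]$ satisfy, for all $0\le k<N$,*

$$\|h^k-m(s^k)\|^2\le\min_\theta\|h^k-m_\theta\|^2+\xi,\qquad\big\|h^{k+1}-h^k-\alpha^k(c(s^k)-h^k)\big\|\le\xi.$$

*Proof.* Take $\xi\le\gamma/2$, and suppose such sequences exist. The function $h\mapsto\|h-m(s^k)\|^2-\|h-s^k\|^2$ is $4$-Lipschitz. It is at least $\gamma$ at $c(s^k)$ and at most $\xi$ at $h^k$. Hence

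$$\|h^k-c(s^k)\|\ge\gamma/8.\tag{8}$$

Since the channel is monotone, there is a continuous, strictly increasing $\chi:I\to\mathbb R$ with $\chi\circ c=m$. Define

$$V(h)=\max_{s\in\mathcal S_n}\Big\{\langle h,m(s)\rangle-\tfrac12\|m(s)\|^2\Big\}-\operatorname{av}_i\int_0^{h_i}\chi(u)\,du.$$

On $I^n$, this function is bounded and Lipschitz, with constants independent of $n$ and $\mathcal S_n$.

Write $h=h^k$, $c_i=c(s^k_i)$ and $h_i'=h_i+\alpha^k(c_i-h_i)$. The point $s^k$ attains the maximum in $V(h)$ up to $\xi/2$. Using it as a candidate in $V(h')$ gives

$$V(h')-V(h)\ge-\frac\xi2+\operatorname{av}_i\int_{h_i}^{h_i'}\big(\chi(c_i)-\chi(u)\big)\,du.$$

Each integral is a continuous, nonnegative function of $(h_i,c_i,\alpha^k)$ that vanishes only when $h_i=c_i$. By (8) and (CP), their average is at least a constant $\kappa>0$ independent of $\xi$. For small $\xi$, it follows that $V(h^{k+1})\ge V(h^k)+\kappa/2$. This contradicts boundedness when $N$ is large. ∎

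**Lemma C.2 (Absorption).** *Under the hypotheses of Theorem 3.1, there is $t_0$ such that, for each fixed $t\ge t_0$,*

$$d(\theta^1,\theta^t)=o_P(1)\quad\text{on }\{j^t=0\}.$$

*For (A) and (B), one may take $t_0=1$, and condition (2) is not needed.*

*Proof.* Work on $\{j^t=0\}$ and put $s=s^t$. Items (i)–(iv) refer to Proposition B.3. For (A) and (B), it suffices to show $d(\theta^{t-1},\theta^t)=o_P(1)$ and iterate.

**Sampler (A).** With $y_t=x_t/\sigma_t^2$ and $\Delta_t=\sigma_{t-1}^{-2}-\sigma_t^{-2}$, recursion (1) becomes

$$y_{t-1}=y_t+\Delta_tD_t+\sqrt{\Delta_t}\,G_{t-1}.\tag{9}$$

Writing $y=x/\sigma_t^2$, we have

$$\ell_t(a,x)-\ell_t((s_i,0),x)=\log\int\exp\Big\{y(u-s_i)-\frac{u^2-s_i^2}{2\sigma_t^2}\Big\}P_a(du).\tag{10}$$

This is $2$-Lipschitz in $y$. If $D_{t,i}$ equaled $s_i$, step (9) would add to (10) the quantity

$$\log\int\exp\Big\{\sqrt{\Delta_t}\,G_{t-1,i}(u-s_i)-\tfrac12\Delta_t(u-s_i)^2\Big\}P_a^x(du).$$

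Its expectation is $-k(a,s_i,x)$, where

$$k(a,s_i,x)=\mathrm{KL}\Big(\mathcal N(0,1)\,\Big\|\int\mathcal N\big(\sqrt{\Delta_t}(u-s_i),1\big)P_a^x(du)\Big).$$

The function $k$ is continuous. Since $P_a^x$ and $P_a$ are equivalent, it vanishes only at $a=(s_i,0)$. For every $\theta$, we obtain

$$\bar L_{t-1}(\theta)-\bar L_{t-1}(\theta^t)\le L_t(\theta)-L_t(\theta^t)+2\Delta_t\|D_t-s\|-\operatorname{av}_ik(\theta_i,s_i,x_{t,i}).$$

Take $\theta=\theta^{t-1}$. By (i) at both steps and (iii), the last average is $o_P(1)$. Apply (CP) to the coordinates with $|x_{t,i}|\le M$, and let $M\to\infty$.

**Sampler (B).** Here $h_{t-1}=D_t=s+o_P(1)$. The continuous function $k_{t-1}(b,a)$ in (6) vanishes exactly at $a=(b,0,R)$. Its average at the candidate $(s,0,R)$ is $o_P(1)$. By (i), so is its average at $\theta^{t-1}$. Now (CP) shows that $\theta^{t-1}$ is within $o_P(1)$ of $(s,0,R)$. For this sampler, the distance $d$ in the lemma and its iteration refers only to the coordinates $(s,j)$, which are all that we use.

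**Sampler (C).** By (4) and (iii), uniformly in $w\in I^n$,

$$\|h_{t-1}-w\|^2-\|h_{t-1}-s\|^2=(1-\alpha_t)\big(\|h_t-w\|^2-\|h_t-s\|^2\big)+\alpha_t\|s-w\|^2+o_P(1).\tag{11}$$

For clean components, Lemma B.1 gives $L_t(s',0)=\text{const}-\|h_t-s'\|^2/(2\sigma_t^2)+o_P(1)$ uniformly. Comparisons between clean components in (iv) therefore hold with $\omega_t=0$. Taking $w=s^{t-1}$ in (11) shows that $s^{t-1}=s+o_P(1)$ on $\{j^{t-1}=0\}$. It remains to exclude a return to a corrupted component.

Choose $t_*$ so that $3\omega_k<\alpha_0\gamma$ for $k\ge t_*$. For $w=m(s')$, the right side of (11) is at least $\alpha_0\gamma-\omega_t-o_P(1)$. By (iv), a return at a step $k\ge t_*$ has probability $o(1)$.

For the remaining steps, let $\kappa>0$ be the minimum of $\mathrm{KL}\big(\mathcal N(u,\sigma_k^2)\,\|\,K_{u'}*\mathcal N(0,\sigma_k^2)\big)$ over $u,u'\in I$ and $k\le t_*$. Apply Lemma B.1 to $Z_k$ and the pairs $(s,s')$, and use the Lipschitz bound on (10). Uniformly in these pairs,

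$$L_k(s',1)-L_k(s,0)\le-\kappa+2\sigma_1^{-2}\|h_k-s\|+o_P(1).$$

Along a clean run begun at a step $t\ge t_0$, we have $\|h_k-s\|\le2(1-\alpha_0)^{t_0-t_*}+o_P(1)$ for $k\le t_*$. For large $t_0$, the last display is at most $-\kappa/2+o_P(1)$, and (i) excludes a return. ∎

*Proof of Theorem 3.1.* Take $N,\xi$ from Lemma C.1. Choose $t_1\ge t_0$ with $\omega_t\le\xi/2$ for $t\ge t_1$, and let $T\ge T_0:=t_1+N$.

If $j^t=1$ for all $t_1<t\le t_1+N$, then (4) and Proposition B.3(iii)–(iv) produce a sequence forbidden by Lemma C.1, except on an event of probability $o(1)$. So, with probability tending to one, one of these $N$ steps selects a clean component. Lemma C.2 gives $\mathbb P(j^1=0)\to1$, and (iii) gives $\|\widehat X-s^1\|=o_P(1)$.

For (B), $T_0$ depends on $R$. Since $T_n\to\infty$, the conclusion holds conditionally on each value of $R$, and dominated convergence removes the conditioning.

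If $\mathcal S_n$ is uniformly separated, (ii) gives $\pi_1\{(s,j)=(s^1,0)\}\to1$ in probability. All posterior marginals are then simultaneously within $o_P(1)$ of $\delta_{s^1_i}$, so their centers converge uniformly in $i$. ∎

### C.2 Proof of Corollary 3.3

Put $\varepsilon=q/2$, so that $m(s)=(1-2\varepsilon)s$. For a scalar $s$,

$$(c(s)-m(s))^2-(c(s)-s)^2=4\varepsilon s\,\big(c(s)-(1-\varepsilon)s\big).\tag{12}$$

By (CP) and the lower bound on $\|s\|$, condition (2) follows once (12) is positive for $s\ne0$.

For $p=1$, the unique median is $c(s)=s$, and both claims are immediate. For $k=p-1\in(0,1]$, $c(s)$ is the unique zero in $c$ of

$$\Psi(s,c)=(1-2\varepsilon)\operatorname{sgn}(s-c)|s-c|^k+\varepsilon(1-c)^k-\varepsilon(1+c)^k.$$

This function increases strictly in $s$ and decreases strictly in $c$. So $c$ is strictly increasing, and it is odd by symmetry.

For $s>0$, (12) has the sign of $\Psi(s,(1-\varepsilon)s)$. This function of $s\in[0,1]$ vanishes at zero and is concave, because $x\mapsto(1+x)^k-(1-x)^k$ is convex on $[0,1)$. It is therefore positive on $(0,1]$ exactly when

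$$\Psi(1,1-\varepsilon)=(1-\varepsilon)\varepsilon^k-\varepsilon(2-\varepsilon)^k>0.$$

That inequality is $p<p_c(q)$. The same calculation gives $c(1)<1-\varepsilon$ when $p>p_c(q)$. ∎

### C.3 Proof of Theorem 3.4

The case $p<p_c(q)$ follows from Corollary 3.3. The other case rests on the following inequality.

**Lemma C.3 (Persistence).** *Let $\beta\ge1$ and $z_0>0$ satisfy $\tanh\beta z_0<(1+\tanh z_0)/2$. Let $B$ be a Brownian motion, and let*

$$dz=\tanh(\beta z)\,dv+dB_v,\qquad z(0)=z_0.\tag{13}$$

*With $F(z)=\log(1+e^{-2z})$, the function $v\mapsto\mathbb EF(z(v))$ is strictly increasing.*

*Proof.* Let $\mathcal A$ be the generator of (13), and define

$$u=\frac1{1+e^{2z}},\qquad w=\frac1{1+e^{2\beta z}},\qquad N=2w-u=\frac{1+\tanh z}2-\tanh\beta z,\qquad H=uN.$$

Direct calculation gives $\mathcal AF=2H$, so it suffices to show $\mathbb EH(z(v))>0$. For $\beta=1$, $H=u^2>0$.

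Assume $\beta>1$. Then $N=uw\,(1+2e^{2z}-e^{2\beta z})$ has a unique zero $z_*$, and is positive to its left and negative to its right. The hypothesis says $0<z_0<z_*$.

**Step 1. $H$ is nonincreasing on $(-\infty,z_*]$.** We have

$$-H'=4u\big[(1-u)(w-u)+\beta w(1-w)\big].$$

For $z\le0$, $w\ge u$ and the bracket is nonnegative. For $0<z\le z_*$, $w\le u$ and the bracket is at least $(1-u)N\ge0$.

**Step 2. A reflection inequality.** Let $z=z_*\pm x$ with $x>0$. Subtracting $N(z_*)=0$ and using the formula for a difference of hyperbolic tangents gives

$$|N(z)|\cosh z=\frac{\sinh\beta x}{\cosh\beta z_*}\cdot\frac{\cosh z}{\cosh\beta z}-\frac{\sinh x}{2\cosh z_*}.$$

The ratio $\cosh z/\cosh\beta z$ decreases in $|z|$, and $|z_*-x|\le z_*+x$. Hence $N(z_*-x)\ge|N(z_*+x)|$. Also $u(z)=e^{-z}/(2\cosh z)$ gives $u(z_*-x)\ge e^{2x}u(z_*+x)$. Therefore

$$H(z_*-x)\ge e^{2x}|H(z_*+x)|.\tag{14}$$

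**Step 3. A subsolution.** For $z\le z_*$, let $W(v,z)$ be the expectation of $H$ at time $v$ under Brownian motion with drift $1$, started at $z$ and stopped at $z_*$. It is positive for $z<z_*$, and nonincreasing in $z$ by Step 1 and monotone coupling. So on $z<z_*$,

$$\mathcal AW-\partial_vW=(\tanh\beta z-1)\,\partial_zW\ge0.$$

The function $\psi(v,x)=e^{-x}W(v,z_*-x)\ge0$ solves $\partial_v\psi=\frac12(\partial_x^2\psi-\psi)$ on $x>0$, with $\psi(v,0)=0$. By odd reflection, it is smooth up to $x=0$ for $v>0$. Extend $W$ to the right by

$$W(v,z_*+x)=-e^{-\Phi(x)}\psi(v,x),\qquad\Phi(x)=\int_0^x\tanh\beta(z_*+x')\,dx'\in[0,x].$$

On this side,

$$\mathcal AW-\partial_vW=\tfrac12e^{-\Phi}(\Phi'^2+\Phi''-1)\psi=\tfrac12e^{-\Phi}(\beta-1)\operatorname{sech}^2(\beta z)\,\psi\ge0.$$

Both one-sided $z$-derivatives at $z_*$ equal $-\partial_x\psi(v,0)$. Thus $W$ is bounded and continuous, and for $v>0$ it is $C^1$ and piecewise $C^2$ in $z$. By (14) and $\Phi(x)\le x$, we have $W(0,\cdot)\le H$.

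Itô's formula shows that $v'\mapsto W(v-v',z(v'))$ is a submartingale. Hence

$$\mathbb EH(z(v))\ge\mathbb EW(0,z(v))\ge W(v,z_0)>0.\qquad∎$$

*Proof of Theorem 3.4 for $p>p_c(q)$.* On $\{J=0\}$, (7) and Lemma C.2 give $\|\widehat X-S\|=o_P(1)$. It remains to keep the output away from $\mathcal S_n$ on $\{J=1\}$. Condition on $J=1$ and on $S$. After flipping coordinates, we may assume $S=(1,\dots,1)$.

Put $\varepsilon=q/2$, $\beta=1/(p-1)$ and $\tanh z_0=1-2\varepsilon$. A law on $\{-1,1\}$ with mean $\tanh z$ has $p$-center $\tanh\beta z$. Section C.2 gives $\tanh\beta z_0=c(1)<1-\varepsilon$, which is the hypothesis of Lemma C.3.

In the coordinates of (9), $L_t(s,j)=\text{const}+\operatorname{av}_if_j(s_iy_{t,i})$, where

$$f_0(y)=y,\qquad f_1(y)=\log\big((1-\varepsilon)e^y+\varepsilon e^{-y}\big).$$

Their difference is $f(y):=f_1(y)-f_0(y)=F(z_0+y)-F(z_0)$. Define a comparison process with i.i.d. coordinates by

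$$\bar y_T=y_T,\qquad\bar y_{t-1}=\bar y_t+\Delta_t\tanh\beta(z_0+\bar y_t)+\sqrt{\Delta_t}\,G_{t-1}.$$

Let $Y_t$ be one coordinate of $\bar y_t$, and put $v_t=\sigma_t^{-2}$.

**Step 1. $\mathbb Ef_1(Y_t)>\mathbb Ef_0(Y_t)$ for every $t\le T$.** We can write $Y_t=B_{v_t}+A_t$, where

$$A_t=v_TX_1+\sum_{k>t}\Delta_k\tanh\beta(z_0+Y_k),\qquad|A_t|\le v_t.$$

Since $\mathbb EX_1=\tanh z_0\le c(1)$, we have $\mathbb EY_t\le c(1)v_t+Cv_t^{3/2}$ for $v_t\le1$. Also $f(y)=-2\varepsilon y+2\varepsilon(1-\varepsilon)y^2+O(|y|^3)$. Thus

$$\mathbb Ef(Y_t)\ge2\varepsilon\big(1-\varepsilon-c(1)\big)v_t-Cv_t^{3/2},$$

with $C$ independent of $\delta$ and $T$. This is positive for $v_t\le v_*$, where $v_*>0$ depends only on $p$ and $q$.

The chain $z_0+Y_t$ is an Euler scheme for (13), with mesh at most $3\delta v_1$ for $\delta\le1$ and initial error at most $2v_T$. The drift is bounded and Lipschitz, so the scheme converges in $L^1$, uniformly up to time $v_1$, as $\delta\to0$ and $v_T\to0$. Since $f$ is Lipschitz, Lemma C.3 gives positivity for $v_t\in[v_*,v_1]$ as well.

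**Step 2. $\mathbb Ef_j(Y_t)>\mathbb Ef_j(-Y_t)$ for $j=0,1$.** The variable $Y_T$ strictly dominates $-Y_T$ in stochastic order. The chain $-Y_t$ has drift $\tanh\beta(y-z_0)$, which is increasing in $y$ and smaller than the drift of $Y_t$. Monotone coupling therefore preserves strict domination. The function $f_j(y)-f_j(-y)$ is odd and strictly increasing, so its expectation at $Y_t$ is positive.

**Step 3. The sampler follows the comparison process.** Suppose $\|y_t-\bar y_t\|=o_P(1)$, which holds at $t=T$. Let $b(s)$ be the fraction of negative entries of $s$. Lemma B.1 and the Lipschitz property of $f_j$ give, uniformly,

$$L_t(s,j)=\text{const}+(1-b(s))\,\mathbb Ef_j(Y_t)+b(s)\,\mathbb Ef_j(-Y_t)+o_P(1).$$

By Steps 1 and 2, the deterministic part is maximized only at $b=0$, $j=1$. Proposition B.3(i) gives $d(\theta^t,(S,1))=o_P(1)$.

The posterior marginals are thus close, on average, to the laws on $\{-1,1\}$ with means $\tanh(z_0+y_{t,i})$. Since $p>1$, centers depend continuously on the law, so

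$$\|D_t-\tanh\beta(z_0+\bar y_t)\|=o_P(1).$$

By (9), the induction continues to step $t-1$.

**Step 4. Distance from the clean support.** At $t=1$, Lemma B.1 now gives

$$\min_{s\in\mathcal S_n}\|\widehat X-s\|^2\ge\operatorname{Var}\big(\tanh\beta(z_0+Y_1)\big)-o_P(1).$$

Outside $[-1,1]$, the drift in (13) points outward with magnitude at least $\tanh1$. So $z(v)$ has positive probability of staying above $1$ for all $v\ge1$, and positive probability of staying below $-1$ for all $v\ge1$. Hence

$$3\kappa^2:=\inf_{v\ge1}\operatorname{Var}(\tanh\beta z(v))>0.$$

Since $v_1\ge1$, the Euler approximation gives $\operatorname{Var}(\tanh\beta(z_0+Y_1))\ge2\kappa^2$ for small $\delta$ and large $T$. As $\mathbb P(J=1)=\rho$, the theorem follows. ∎

### C.4 Proof of Theorem 3.5

Condition on $J$ and on $S=s$, for an arbitrary sequence $s\in\mathcal S_n$. This suffices for uniformity in $s$. Write $\approx$ for equality up to an error that vanishes in probability as $n\to\infty$ and then $T\to\infty$. Since outputs are bounded, it is enough to show $\widehat X\approx s$.

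**Case (b).** Here $c$ is the identity, so (7) and Proposition B.3(iii) give $D_T\approx s$.

**Case (a).** All norms on $\mathcal S_n$ agree up to $o(1)$. Hence $\|s'-(1-q)s''\|\ge q\|s'\|-o(1)$ on $\mathcal S_n$, and the extra hypothesis for sampler (C) holds for large $n$. Take $N$ from Lemma C.1. We show by induction over the first $N$ steps that $s^t\approx s$, and that $h_t$ is $\approx$ a convex combination of $X$, $s$ and $c(s)$.

The statement about $h_t$ holds at $t=T$. Suppose it holds at $t$. Lemma B.1 gives $\sup_{s'\in\mathcal S_n}|\langle X-\mathbb EX,s'\rangle|=o_P(1)$, where $\mathbb EX$ is $s$ or $(1-q)s$. So $\langle h_t,s'\rangle\approx\langle u(s),s'\rangle$ uniformly in $s'$, for a scalar function $u$ in the convex hull of $m$, $c$ and the identity. Every such $u$ is odd and strictly increasing.

Compare $(s^t,j^t)$ with $(s,j^t)$ in Proposition B.3(iv). Their means have asymptotically equal norms, so $\langle u(s),s-s^t\rangle$ is bounded above by a quantity $\approx0$.

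Let $\Phi$ be an even primitive of $u$. It is $1$-Lipschitz, so the histogram hypothesis gives $\operatorname{av}_i[\Phi(s_i^t)-\Phi(s_i)]=o(1)$. Therefore

$$\langle u(s),s-s^t\rangle=\operatorname{av}_i\big[\Phi(s_i^t)-\Phi(s_i)-\Phi'(s_i)(s_i^t-s_i)\big]+o(1).$$

By strict convexity, each summand is nonnegative and vanishes only when $s^t_i=s_i$. Apply (CP), including the weights of $u$ among the compact variables, to get $s^t\approx s$. By Proposition B.3(iii), $D_t\approx s$ or $D_t\approx c(s)$, and (4) completes the induction.

For large $T$, Lemma C.1 shows that one of these $N$ steps has $j^t=0$, with probability tending to one. Lemma C.2 then gives $\widehat X=s^t+o_P(1)\approx s$. ∎

## D Discussion and Limitations

**Population analysis.** The results concern optimal denoisers as $n\to\infty$, and give no rates or sample complexity. Remark 3.2 requires accuracy along the sampler's trajectory, which a small training loss need not provide.

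**Samplers.** Lemma B.2 needs fresh noise, however little. The exactly deterministic sampler is not covered. Sharpness is proved for finely discretized DDPM on binary data. Other samplers, or particular real-valued distributions, may tolerate larger exponents, and the case $p=p_c(q)$ is not settled here.

**Corruption and mode weights.** Condition (2) excludes corruption that preserves the mean, and the channel must act independently across pixels. Outside the hypotheses of Theorem 3.5, we prove that the output is clean but do not determine its law on the clean support.
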